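\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\lb}{\underline{\lambda}}
\newcommand{\lav}{\lambda_{\text{av}}}
\newcommand{\tlav}{\tilde\lambda_{\text{av}}}
\newcommand{\NT}{\text{NT}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1:}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{When does a climate tipping point benefit\\ the shareholders of a NatCat insurer?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Albrecher, Azcue and Muler found in numerical examples that a climate tipping point raises the optimal expected discounted dividends of a catastrophe insurer when the premium is adjusted with an unchanged safety loading. They asked how general this effect is. We study an observable shot-noise Cox model with positive baseline intensity and catastrophe magnitudes with finite third moment, in which the tipping point may change the frequencies and magnitudes of events and may enlarge the claims. We prove that shareholders never lose, whatever the claim distribution, loading, settlement speed, discount rate, initial state and tipping time, if and only if the frequencies of all events are multiplied by one factor $k\ge1$ and nothing else changes. In that case every dividend strategy can be dominated path by path. In particular, making only the catastrophes more frequent always harms some companies. For a given claim distribution with finite variance, we obtain an exact criterion in the limit of small loadings. When only the catastrophe frequency grows, we also give a sharp bound on the loss in the limit of small discount rates and fast settlement, and a non-asymptotic sufficient condition that confirms the first of the numerical examples.
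\end{abstract}

\section{Introduction}

Many weather extremes are expected to become more frequent in a warmer climate, and the relative increase tends to be larger for rarer events, see Seneviratne et al.\ \cite{Sen}. Part of this change may be abrupt and irreversible, cf.\ Lenton et al.\ \cite{Len}. Insurers of natural catastrophes (NatCat) can respond by raising premiums in line with the expected claims. Whether this keeps the business attractive for the providers of capital is less clear.

Albrecher, Azcue and Muler \cite{AAM25} examined this question with de Finetti's criterion \cite{DF} of expected discounted dividends until ruin. Building on \cite{AAM24}, they let the parameters of a shot-noise Cox process deteriorate at a random tipping time, characterized the value function as a viscosity solution and computed it in four examples. In each of them, the company facing the tipping point was worth \emph{more} than the same company in an unchanged climate. They suggested the added variability of the claim intensity as an explanation, and left open whether the conclusion holds more generally.

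In this paper we determine all tipping points for which it holds for every company. Under the positivity and moment assumptions of Section \ref{S2}, and among the tipping points that do not reduce claim sizes, these are exactly the ones that multiply the frequencies of regular claims and of catastrophes by the same factor $k\ge 1$ and change nothing else (Theorem \ref{main}). So it is the additional volume of business that shareholders can always exploit. Any change in the composition of the claims, towards more clustering or towards less, harms some companies. For the changes in catastrophe frequency considered in \cite{AAM25}, such companies exist for every settlement speed, initial intensity and tipping time distribution covered by our assumptions (Theorem \ref{loss}).

The difficulty is that the value functions are neither explicit nor concave, and the optimal strategies can have several bands that move with the intensity. Our proofs do not need to identify these strategies. For sufficiency we couple the two companies so that, whenever a given claim arrives, the one in the deteriorated climate has collected at least as much premium, has waited no longer, and knows at least as much. For necessity we construct two families of dividend problems in which volume is asymptotically worthless. Their values depend on one and the same transform of the catastrophe magnitudes, increasingly in one family and decreasingly in the other.

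Comparisons of risk processes in a random environment have mainly concerned ruin probabilities, see e.g.\ Asmussen et al.\ \cite{AFRS}. For dividends, Gerber and Shiu \cite{GS} studied when a merger of two Brownian companies adds value. Several of our tools are classical: operational time for Cox processes (see Grandell \cite{Gr}), the comparison of a shot-noise model with a compound Poisson model with batch arrivals, which we take from Albrecher and Asmussen \cite{AA06}, and the ballot and Pollaczek--Khinchine formulas (see \cite{AA10}). For compound Poisson claims, the diffusion limit of the dividend problem is due to B\"auerle \cite{Ba} and Cohen and Young \cite{CY}. We adapt the supersolution idea of the latter to delayed and clustered claims.

Section \ref{S2} describes the model and Section \ref{S3} states the characterization. Section \ref{S4} presents the two families of problems and quantifies possible losses. Section \ref{S5} gives criteria for a fixed claim distribution, which Section \ref{S6} applies to examples of \cite{AAM25}. Section \ref{S7} concludes, and the proofs are collected in the appendices.

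\section{The model}\label{S2}

A \emph{climate} is a triple $(\lb,\beta,F_C)$. Catastrophes occur at the times $T_i$ of a Poisson process with rate $\beta$ and have i.i.d.\ magnitudes $C_i\sim F_C$. The claim number process $N$ is a Cox process with intensity
\[
\lambda_t=\lb+d\cdot B_t,\qquad B_t=ze^{-dt}+\sum_{T_i\le t}C_i\,e^{-d(t-T_i)} .
\]
Thus $\lb$ is the rate of regular claims, $C_i$ is the expected number of claims from catastrophe $i$, and $d>0$ is the settlement speed. The \emph{backlog} $B_t$, which starts at $z\ge0$, is the expected number of claims still to come from past catastrophes. The intensity jumps of \cite{AAM24,AAM25} are $Y_i=d\cdot C_i$. The claim sizes $U_j\sim F_U$ are i.i.d.\ with mean $m$ and independent of the arrivals. The uncontrolled surplus is
\[
X_t=x+pt-\sum_{j\le N_t}U_j,\qquad p=(1+\eta)\nu,\quad \nu=m\lav,\quad \lav=\lb+\beta\,\E C,
\]
with $x\ge0$ and safety loading $\eta>0$. We will also need the clustering index and the long-run variance per unit of time,
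\[
\gamma=\beta\,\E(C^2)/\lav,\qquad \sigma^2=\lav\bigl(\E(U^2)+\gamma m^2\bigr).
\]

A \emph{scenario} consists of the present climate, a new climate $(\tilde\lb,\tilde\beta,\tilde F_C)$, and a Borel function $h$ with $h(0)=0$ and $h(u)\ge u$. At the tipping time $\omega\ge0$ the new climate takes over and the backlog is carried forward. Later claims have sizes $h(U_j)$, and the premium is recalculated with the same $\eta$. A tilde marks all quantities after the tipping point, so that $\tilde m=\E h(U)$ and $\tilde p=(1+\eta)\tilde m\tlav$. For $\tilde\lb=\lb$ and Erlang distributed $\omega$ these are the dynamics of \cite{AAM25}. A \emph{company} is a choice of $(F_U,\eta,d,q,x,z)$, where $q>0$ is the discount rate. The following is assumed throughout.

\medskip\noindent\textbf{Assumption (A):} In both climates $\lb>0$, $\beta>0$, $C>0$ and $\E(C^3)<\infty$. Moreover $U\ge0$, $m>0$, $\E(h(U)^2)<\infty$ and $\E(\omega^2)<\infty$.\medskip

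Claims of size zero are allowed for convenience; deleting them gives a model of the same type. The company observes the claims, the catastrophes with their magnitudes, and the occurrence of the tipping point. It may also receive advance signals about $\omega$, such as the phases of an Erlang time. Together with $\omega$, these are independent of the Poisson processes and marks that drive the model.

A dividend strategy $L$ is admissible if it is adapted, non-decreasing and c\`adl\`ag with $L_{0-}=0$, if $X^L_t:=X_t-L_t\ge0$ before the ruin time $\tau^L=\inf\{t:X_t<L_{t-}\}$, and if nothing is paid at or after $\tau^L$. The value function is
\begin{equation}\label{J}
V^\omega(x,z)=\sup_LJ(L),\qquad J(L)=\E\int_{0-}^\infty e^{-qt}dL_t=q\int_0^\infty e^{-qt}\,\E L_t\,dt .
\end{equation}
We write $V^0$ if $\omega=0$ and $V^{\NT}$ if there is no tipping point. The corresponding survival probabilities without dividends are $\phi^\omega$, $\phi^0$ and $\phi^{\NT}$. A result on $V^\omega$ or $\phi^\omega$ applies to $V^{\NT}$ or $\phi^{\NT}$ by taking the scenario in which nothing changes.

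From \cite[Sec.~3]{AAM24} we use that $V^{\NT}$, and hence $V^0$, is continuous and satisfies the dynamic programming principle. Paying everything out at once, and noting that $L_t\le x+pt$, we also have
\begin{equation}\label{triv}
x+\frac{p}{q+\beta+\lb+d\cdot z}\le V^{\NT}(x,z)\le x+\frac pq .
\end{equation}

\section{Tipping points that are favourable for every company}\label{S3}

Our main result is the following. No ordering of the two climates is assumed.

\begin{theorem}\label{main}
Under Assumption (A), the following properties of a scenario are equivalent.
\begin{enumerate}
\item[(i)] $V^\omega(x,z)\ge V^{\NT}(x,z)$ for every company and every tipping time.
\item[(ii)] The same holds for every company and every exponential tipping time.
\item[(iii)] $h$ is the identity, $\tilde F_C=F_C$, and $(\tilde\lb,\tilde\beta)=(k\lb,k\beta)$ for some $k\ge1$.
\end{enumerate}
\end{theorem}

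In \cite{AAM25} the baseline intensity is not allowed to increase. Under that restriction, only the scenario in which nothing changes satisfies (i).

Sufficiency holds in a stronger form, which also covers gradual trends and several tipping points. Let $k_t\ge1$ be an observed c\`adl\`ag process, independent of the other sources of randomness. In the \emph{accelerated model}, the baseline intensity, catastrophe rate and premium rate at time $t$ are $k_t\lb$, $k_t\beta$ and $k_tp$. Everything else, including $d$, is unchanged.

\begin{theorem}\label{path}
The original and the accelerated model can be constructed on one probability space so that, for every admissible strategy $L$ of the former, there is an admissible strategy $\tilde L$ of the latter with
\[
\tilde L_t\ge L_t\ \text{ for all }t\ge0\qquad\text{and}\qquad\{\tau^{\tilde L}<\infty\}\subset\{\tau^L<\infty\}\qquad\text{a.s.}
\]
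\end{theorem}

Shareholders are then at least as well off under any criterion that increases with the cumulative dividends, and the ruin probability does not increase. For constant intensity this is a plain change of time scale. With shot noise it is not, because catastrophes arrive faster while their claims are settled at the old speed. Claims of different catastrophes are therefore interleaved differently in the two models.

\section{Two opposite effects of clustering}\label{S4}

To prove necessity, we have to remove the benefit of volume. One way is to let almost all of the profit come from the premium for a rare and very large claim that the company will be unable to pay. A larger portfolio earns this premium faster, but it also meets that claim sooner. The two effects cancel, and only the probability of surviving the ordinary claims remains.

\begin{proposition}\label{rare}
Let $h$ be the identity and fix $a\in(0,1]$, $\theta>0$, $d$, $x$, $z$ and $\omega$. For large $n$, consider the company with
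\[
U=I+nI',\qquad\eta=1/n,\qquad q=n^{-3/2},
\]
where $I,I'$ are independent Bernoulli variables with parameters $a,\varepsilon_n$ and $(1+\eta)(a+n\varepsilon_n)=(1+\theta)a$. As $n\to\infty$, $V^\omega(x,z)/n$ converges to the survival probability $\phi^\omega(x,z)$ for Bernoulli$(a)$ claims and loading $\theta$.
\end{proposition}

Call a regular claim or a catastrophe an \emph{event}. For Bernoulli$(a)$ claims, the rate of events that cause a loss, divided by the expected loss per unit of time, is
\[
\rho(a)=\frac{a\lb+\beta\,\E(1-e^{-aC})}{a\lav}\in(0,1].
\]
It does not depend on the volume, and it is small if losses are strongly clustered.

\begin{proposition}\label{two}
Let the claims be Bernoulli$(a)$.
\begin{enumerate}
\item[(a)] For fixed $\eta>0$ and $0\le x<1$,
\[
\lim_{d\to\infty}\phi^{\NT}(x,0)=\frac{\eta}{1+\eta}\exp\Bigl(\frac{x\rho(a)}{1+\eta}\Bigr).
\]
\item[(b)] There is an $a_0>0$, depending only on the climate, such that for $a\le a_0$, $q>0$ and $\eta=1/d$,
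\[
\frac{1}{\rho(a)+q/(a\lav)}\le\liminf_{d\to\infty}V^{\NT}(0,0)\le\limsup_{d\to\infty}V^{\NT}(0,0)\le\frac1{\rho(a)} .
\]
\end{enumerate}
\end{proposition}

By Proposition \ref{rare} and part (a), clustering harms a company whose value rests on long survival. By part (b), it helps a company that can do no better than to pay out its premiums until the first loss. A scenario that suits both must preserve $\rho$ near zero, and this determines the climate up to a common factor in the frequencies.

This argument needs fast settlement and an early tipping point. Neither is needed if the tipping point increases the clustering index or the mean claim size.

\begin{theorem}\label{loss}
Fix $d$ and $\omega$.
\begin{enumerate}
\item[(a)] Let $h$ be the identity and $\tilde\gamma>\gamma$. Then, for every $z\ge0$,
\[
\inf_{F_U,\eta,q,x}\frac{V^\omega(x,z)}{V^{\NT}(x,z)}\le\frac{1+\gamma}{1+\tilde\gamma}<1,
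\]
even if $F_U$ is restricted to distributions on two positive points.
\item[(b)] For every $\eta$ and every $F_U$ with $\tilde m>m$, we have $\inf_{q,x,z}V^\omega(x,z)/V^{\NT}(x,z)=0$.
\end{enumerate}
\end{theorem}

We speak of a \emph{frequency scenario} if $\tilde\beta>\beta$ and nothing else changes. Since $\lb>0$, part (a) applies to every frequency scenario. The loss in (b) occurs for a large backlog, whose claims become more expensive without any extra premium.

\section{Criteria for a given claim size distribution}\label{S5}

Limited liability caps what one more catastrophe can cost the shareholders, while the premium for it reflects its full expected cost. This gives a sufficient condition.

\begin{theorem}\label{liab}
Suppose that
\begin{equation}\label{cond}
V^{\NT}(x,z)-\E V^{\NT}(x,z+C)\le(1+\eta)\,m\,\E C\qquad\text{for all }x,z\ge0 .
\end{equation}
Then $V^\omega\ge V^{\NT}$ for every frequency scenario and every $\omega$. Condition \eqref{cond} holds for all $F_U$, $\eta$ and $d$ if $q\,\E C\ge\lav$.
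\end{theorem}

For small loadings there is an exact criterion. Let $v(y;\nu,\sigma,r)$ be the optimal dividend value for the Brownian surplus $y+\nu t+\sigma W_t$ and discount rate $r$.

\begin{theorem}\label{sharpe}
Fix a scenario, $F_U$, $d$, $z$ and $\omega$. For $y,r>0$ and $q=r\eta^2$,
\[
\lim_{\eta\to0}\eta V^\omega(y/\eta,z)=v(y;\tilde\nu,\tilde\sigma,r).
\]
The limit of $V^\omega(y/\eta,z)/V^{\NT}(y/\eta,z)$ is at least $1$ for all $y,r>0$ if and only if
\begin{equation}\label{SR}
\tilde\nu\ge\nu\qquad\text{and}\qquad\tilde\nu/\tilde\sigma\ge\nu/\sigma .
\end{equation}
\end{theorem}

In a frequency scenario with $\tilde\beta=k\beta$, let $s$ and $w$ be the shares of the catastrophes in $\nu$ and in $\sigma^2$. Then \eqref{SR} reads $2s+(k-1)s^2\ge w$. It always holds if catastrophes already account for half of the expected claims.

Losses are not confined to small loadings. Let $\kappa=m\lb/p$ and $\tilde\kappa=m\lb/\tilde p$ be the fractions of the premium spent on regular claims in a frequency scenario.

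\begin{theorem}\label{patient}
For every frequency scenario and all $F_U$, $\eta$ and $x$,
\begin{equation}\label{pat}
\lim_{d\to\infty}\lim_{q\to0}\frac{V^0(x,0)}{V^{\NT}(x,0)}\ge\frac{\kappa(1-\kappa)}{\tilde\kappa(1-\tilde\kappa)} .
\end{equation}
The bound is sharp. If $(\beta,\tilde\beta,C)$ is replaced by $(\beta/n,\tilde\beta/n,nC)$, which preserves $\kappa$ and $\tilde\kappa$, then the left side tends to the right side as $n\to\infty$ and then $x\to\infty$.
\end{theorem}

The bound is at least $1$ exactly when $\kappa+\tilde\kappa\le1$, which is automatic for $\eta\ge1$. For $\eta<1$, it tends to $4\eta/(1+\eta)^2$ when $\tilde\kappa=1/2$ and $\kappa\uparrow1/(1+\eta)$. With a loading of 20\% and any claim distribution, there are thus frequency scenarios in which some companies lose more than 44\% of their value.

\section{Examples}\label{S6}

\subsection{Example 1: Exponential claims}

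Example 1 of \cite{AAM25} is a frequency scenario with $\lb=1/4$, $\beta=1/3$, $\tilde\beta=1/2$, $d=7/10$ and $\eta=q=1/5$. The intensity jumps $Y=d\cdot C$ and the claims are exponential with means $2$ and $1/10$.

\begin{proposition}\label{ex}
For these parameters \eqref{cond} holds. Hence $V^\omega\ge V^{\NT}$ at every state, for every $\omega$ and every $\tilde\beta>1/3$.
\end{proposition}

So limited liability is enough to explain the sign observed in that example. For the same two climates, $(1+\gamma)/(1+\tilde\gamma)\approx0.943$. By Theorem \ref{loss}, other companies with the same $d$ and the same tipping time lose more than 5\%.

\subsection{Example 2: Erlang claims}

Example 2 of \cite{AAM25} has Erlang$(2,1)$ claims, $\lb=10$, $\beta=1/6$, $\tilde\beta=1/5$, $d=1/5$ and exponential magnitudes with mean $10$. Here
\[
\nu^2/\sigma^2=490/183\approx2.68,\qquad\tilde\nu^2/\tilde\sigma^2=72/29\approx2.48 ,
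\]
so \eqref{SR} fails. The gain reported there turns into a loss for suitable $\eta$, $q$ and $x$, although the claim process and the tipping time stay exactly the same.

\section{Conclusion}\label{S7}

Under Assumption (A), a tipping point with fairly adjusted premium is favourable for every company exactly when it is a uniform acceleration of events. The advantage then holds path by path. If only catastrophes become more frequent, the sign depends on the company. Sufficiently impatient shareholders do not lose, whereas patient ones can lose substantially when regular claims dominate the portfolio. The sharp criteria of Section \ref{S5} are asymptotic, and we have not determined the exact boundary between gain and loss at fixed parameter values. It also remains open whether Theorem \ref{path} has an analogue when the intensity must be estimated from the claims.

\appendix
\section{Appendices}
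\subsection{Auxiliary results}

We write $c$ for finite constants, and $\overline X$, $\overline B$ for running suprema. Let $\tau_0$ be the ruin time without dividends. Every admissible $L$ satisfies $\tau^L\le\tau_0$ and $L_t\le\overline X_{t\wedge\tau_0}$.

We use the cluster description of the model, cf.\ \cite{AA06}. A catastrophe of magnitude $C$ produces a Poisson$(C)$ number of claims with independent delays $E_j/d$, where $E_j\sim\text{Exp}(1)$. The initial backlog acts as a catastrophe of magnitude $z$ at time $0$. Take independent streams of events on $(0,\infty)$ for the two climates, and use the old stream before $\omega$ and the new one afterwards.

Let $\hat S_t$ be the total size of all claims, arrived or not, of the events of the new stream in $(0,t]$. This is a compound Poisson process with mean $\tilde\nu t$ and variance $\tilde\sigma^2t$. Let $(\mathcal G_t)$ be the filtration, with the usual conditions, that reveals each event of the new stream with all its claims when the event occurs, and everything else at time $0$. Then $M_t=\tilde\nu t-\hat S_t$ is a $(\mathcal G_t)$-L\'evy process, and admissible strategies are $(\mathcal G_t)$-adapted.

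\begin{lemma}\label{dec}
We have $X_t=x+\eta\tilde\nu t+M_t+R_t$, where $\overline R_t=\sup_{s\le t}|R_s|$ is square integrable and $\E(\overline R_t^2)=o(t)$, uniformly in $x$ and bounded $\eta$. Moreover:
\begin{enumerate}
\item[(a)] $X_t/t\to\eta\tilde\nu$ and $N_t/t\to\tlav$ a.s.
\item[(b)] If $x=y/\eta$ with $y>0$ and $\eta\to0$, then $(\eta X_{t/\eta^2})_{t\ge0}$ converges weakly to $(y+\tilde\nu t+\tilde\sigma W_t)_{t\ge0}$, and $\phi^\omega(x,z)\to1-e^{-2\tilde\nu y/\tilde\sigma^2}$.
\end{enumerate}
\end{lemma}

\pf{Proof} Let $Q$ be the sum of $|p-\tilde p|\,\omega$, of $\hat S_\omega$, and of $h(U_j)$ over all claims from the initial backlog and from old events before $\omega$. Then $\E(Q^2)<\infty$. Let $Q_n$ be the total size of the claims that arrive after time $n$ from catastrophes of the new stream up to time $n+1$. Then $\overline R_t\le Q+\max_{0\le n\le t}Q_n$.

Given the catastrophes, $Q_n$ is compound Poisson with parameter $\sum_{T_i\le n+1}C_ie^{-d(n-T_i)^+}$. Extending the stream to negative times, we see that all $Q_n$ are stochastically dominated by one square integrable variable. So $(Q_n^2)$ is uniformly integrable, which implies $\E\max_{n\le t}Q_n^2=o(t)$.

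The Borel--Cantelli lemma along $t=2^j$ now gives $\overline R_t/t\to0$, and (a) follows; for $N$, take unit claims. The weak convergence in (b) is Donsker's theorem for $M$. Ruin at time $t$ requires $|M_t|+\overline R_t>\eta\tilde\nu t$. For $T\ge1\ge\eta$, apply the inequalities of Doob and Chebyshev on each interval $[2^jT/\eta^2,2^{j+1}T/\eta^2]$. This bounds the probability of ruin after time $T/\eta^2$ by $\sum_{j\ge0}c/(2^jT)$. Hence the survival probabilities converge to the Brownian one.\eop

For $0<b<\eta\tilde\nu$ and $T>0$, let $L^{b,T}$ be the strategy that pays at rate $b$ from time $T\vee\omega$ until ruin. It is admissible because $b<\tilde p$. Let $\Omega_T$ be the event that it never leads to ruin. By Lemma \ref{dec}(a),
\begin{equation}\label{OT}
\P(\Omega_T)\uparrow\phi^\omega(x,z)\qquad\text{as }T\to\infty .
\end{equation}

\begin{lemma}\label{smallq}
$\lim_{q\to0}qV^\omega(x,z)=\eta\tilde\nu\,\phi^\omega(x,z)$.
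\end{lemma}

\pf{Proof} The ratio $\overline X_{t\wedge\tau_0}/t$ is bounded for $t\ge1$ and tends to $\eta\tilde\nu 1_{\{\tau_0=\infty\}}$. With \eqref{J} this gives the upper bound. Conversely, $\liminf_{q\to0}qJ(L^{b,T})\ge b\,\P(\Omega_T)$. Let $T\to\infty$ and $b\uparrow\eta\tilde\nu$.\eop

\begin{lemma}\label{acc}
If $h$ is the identity, then every admissible $L$ satisfies
\[
J(L)\le x+\frac{\eta(\nu\vee\tilde\nu)}q+\E\bigl(|X^L_{\tau^L}|;\,\tau^L<\infty\bigr)+mq\int_0^\infty e^{-qt}\,\E\overline B_{t\wedge\tau_0}\,dt .
\]
Also, $\E\overline B_t\le c\sqrt{1+t}$ with $c$ independent of $F_U$, $\eta$ and $q$.
\end{lemma}

\pf{Proof} Before $\omega$, the drifts of $X$ and $B$ are $p-m(\lb+d\cdot B_t)$ and $\beta\,\E C-d\cdot B_t$, and similarly afterwards. So $X_t-mB_t-\eta\nu(t\wedge\omega)-\eta\tilde\nu(t-\omega)^+$ is a martingale in the company's filtration. Stop it at $t\wedge\tau^L$, write $L_t=X_{t\wedge\tau^L}-X^L_{t\wedge\tau^L}$, and insert the result in \eqref{J}. Finally, the variables $\sup_{n\le s\le n+1}B_s\le B_n+\sum_{n<T_i\le n+1}C_i$ are bounded in $L^2$. Hence $\E(\overline B_t^2)\le c(1+t)$.\eop

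\begin{lemma}\label{fast}
Let $z=0$, with no tipping point. Let $d\to\infty$ and $p\to p_\infty$, keeping the events, the claim sizes and the $E_j$ fixed. If $\hat\tau$ is the ruin time of $\hat X_t=x+p_\infty t-\hat S_t$, then $\limsup\tau_0\le\hat\tau$ a.s. If $p$ is constant, then $\phi^{\NT}(x,0)\to\hat\phi(x):=\P(\hat\tau=\infty)$.
\end{lemma}

\pf{Proof} We have $X_t\to\hat X_t$ unless $t$ is the time of an event. If $\hat\tau<\infty$, then $\hat X$ is negative on an interval to the right of $\hat\tau$. This proves the first claim. For constant $p$ we also have $X\ge\hat X$, and so $\tau_0\ge\hat\tau$.\eop

\subsection{Proofs of Section \ref{S3}}

\pf{Proof of Theorem \ref{path}} Put $K(t)=\int_0^tk_s\,ds$ and $H(t)=(1-e^{-dt})^+$. Let the accelerated catastrophes occur at the times $\tilde T_i=K^{-1}(T_i)$, with the same magnitudes. The two integrated intensities are
\begin{align*}
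\Lambda(t)&=\lb t+zH(t)+\sum_iC_iH(t-T_i),\\
\tilde\Lambda(t)&=\lb K(t)+zH(t)+\sum_iC_iH(t-\tilde T_i).
\end{align*}
Both are increasing homeomorphisms of $[0,\infty)$. Let $(\Gamma_j)$ be the points of an independent Poisson process with rate $1$. Claim $j$ has size $U_j$ in both models and arrives at time $\Lambda^{-1}(\Gamma_j)$ and $\tilde\Lambda^{-1}(\Gamma_j)$, respectively. Each model then has the correct law.

Since $k_s\ge1$, we have $K(t)\ge t$, $\tilde T_i\le T_i$, and $t-\tilde T_i\le K(t)-T_i$ whenever $t\ge\tilde T_i$. Comparing term by term, we get $\Lambda(t)\le\tilde\Lambda(t)\le\Lambda(K(t))$. So $A=\Lambda^{-1}\circ\tilde\Lambda$ satisfies
\begin{equation}\label{sand}
t\le A(t)\le K(t).
\end{equation}
The accelerated company has the same claims up to time $t$ as the original one up to time $A(t)$. Its surplus is therefore
\begin{equation}\label{more}
\tilde X_t=X_{A(t)}+p\,(K(t)-A(t))\ge X_{A(t)} .
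\end{equation}
Define $\tilde L_t=L_{A(t)}$. By \eqref{sand}, $\tilde L_t\ge L_t$.

To see that $\tilde L$ is adapted, note that the accelerated history up to time $t$ determines $K$ and $\tilde\Lambda$ on $[0,t]$, and all $(T_i,C_i)$ with $T_i\le K(t)$. Hence it determines $\Lambda$ on $[0,K(t)]$ and, by \eqref{sand}, $A$ on $[0,t]$. Applying $A$ to the observed claim times gives the original claim times up to $A(t)$. So it determines $A(t)$ and the whole original history up to $A(t)$, of which $L_{A(t)}$ is a measurable function.

By \eqref{more}, $\tilde X_t-\tilde L_t\ge X^L_{A(t)}\ge0$ for $t<A^{-1}(\tau^L)$, and $\tilde L$ pays nothing from that time on. Thus $\tilde L$ is admissible and $\tau^{\tilde L}\ge A^{-1}(\tau^L)$.\eop

The next proof uses the results of Section \ref{S4}, which are proved independently below.

\pf{Proof of Theorem \ref{main}} Theorem \ref{path} with $k_t=1+(k-1)1_{\{t\ge\omega\}}$ shows that (iii) implies (i), and (i) clearly implies (ii).

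Assume (ii). If $h(u)>u$ for some $u>0$, then Theorem \ref{loss}(b) with $U\equiv u$ gives a contradiction. So $h$ is the identity.

Let $z=0$ and $\varepsilon>0$. Consider the event that $\omega\le\varepsilon$ and that no claim or catastrophe precedes $\omega$. Its probability tends to $1$ as the rate of $\omega$ tends to infinity. On this event, the conditional value of any strategy is at most
\[
L_{\omega-}+V^0(x+p\omega-L_{\omega-},0)\le V^0(x+p\varepsilon,0).
\]
On the complement it is at most $x+(p\vee\tilde p)/q$. By continuity of $V^0$, we obtain
\begin{equation}\label{zero}
V^0(x,0)\ge V^{\NT}(x,0)\qquad\text{for all }F_U,\eta,d,q,x .
\end{equation}

By \eqref{zero} and Proposition \ref{rare}, $\phi^0(1/2,0)\ge\phi^{\NT}(1/2,0)$ for Bernoulli$(a)$ claims, any loading and any $d$. Proposition \ref{two}(a), applied to both climates, gives $\tilde\rho(a)\ge\rho(a)$. On the other hand, \eqref{zero} and Proposition \ref{two}(b) give $\tilde\rho(a)\le\rho(a)+q/(a\lav)$ for all small $a$ and all $q>0$. Hence $\tilde\rho=\rho$ on an interval.

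The derivative of $a\rho(a)$ is the Laplace transform of the probability measure
\[
\bigl(\lb\,\delta_0(du)+\beta u\,F_C(du)\bigr)/\lav .
\]
By analyticity and uniqueness of Laplace transforms, this measure is the same in both climates. With $k=\tlav/\lav$ we get $\tilde\lb=k\lb$ and $\tilde\beta\tilde F_C=k\beta F_C$. Finally, \eqref{triv} and \eqref{zero} give $p/(q+\beta+\lb)\le kp/q$ for all $q$, so $k\ge1$.\eop

\subsection{Proofs of Section \ref{S4}}

\pf{Proof of Proposition \ref{rare}} Couple the company with the model that has claims $I_j$ and loading $\theta$, and let $\tau'$ be the ruin time of the latter without dividends. The premiums agree. So the surpluses agree before the time $\zeta$ of the first claim with $I_j'=1$. Since $n\varepsilon_n\to\theta a$, we have $\zeta\to\infty$ in probability.

Under any strategy, the deficit at ruin is at most $1+n1_{\{\zeta\le\tau'\}}$. Lemma \ref{acc} yields
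\[
V^\omega(x,z)\le n\,\P(\zeta\le\tau')+O(n^{3/4}),
\]
and $\P(\zeta\le\tau')\to\P(\tau'=\infty)=\phi^\omega(x,z)$.

For the lower bound, let $0<b<\mu:=\theta a\tlav$ and pay at rate $b$ from time $T\vee\omega$ until ruin. With $\Omega_T$ defined in the Bernoulli model,
\[
V^\omega(x,z)\ge\E\Bigl(1_{\Omega_T}\int_{T\vee\omega}^\infty b\,e^{-qt}(1-\varepsilon_n)^{N_t}\,dt\Bigr).
\]
Substitute $t=ns$. We have $qn\to0$, and $(1-\varepsilon_n)^{N_{ns}}\to e^{-\mu s}$ by Lemma \ref{dec}(a). Fatou's lemma gives $\liminf V^\omega(x,z)/n\ge\P(\Omega_T)\,b/\mu$. Now use \eqref{OT} and let $b\uparrow\mu$.\eop

\pf{Proof of Proposition \ref{two}} Events with at least one non-zero claim occur at rate $\ell=a\lav\rho(a)$.

(a) We use Lemma \ref{fast} and the classical identity $\hat\phi(0)=\eta/(1+\eta)$. If $\hat X$ starts at zero, any jump before time $x/p$ causes ruin. So $\hat\phi(0)=e^{-\ell x/p}\hat\phi(x)$, which is the assertion.

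(b) Paying out all premiums gives $V^{\NT}(0,0)\ge p/(q+\ell)$, and hence the lower bound. We prove the upper bound in two steps, in which $c$ depends only on the climate.

\emph{Step 1.} We show that
\begin{equation}\label{half}
\limsup_{d\to\infty}V^{\NT}(1/2,0)\le3/2+ca^{2/3}.
\end{equation}
Let $\hat\tau$ be as in Lemma \ref{fast}, with $x=1/2$ and $p_\infty=a\lav$. Put $C_{\max}=\sup\{C_i:T_i\le\hat\tau\}$, with $\sup\emptyset=0$. Since $B_{T_i}\to C_i$, that lemma gives $\limsup\overline B_{t\wedge\tau_0}\le C_{\max}$. Moreover $\overline B_t\le\sum_{T_i\le t}C_i$, and the deficit at ruin is at most $1$. By Lemma \ref{acc} and the reverse Fatou lemma, the left side of \eqref{half} is at most $3/2+a\,\E C_{\max}$.

By the ballot theorem \cite[Ch.~V]{AA10}, the probability that $\hat X$ survives up to time $s$ when started at zero is
\[
\frac{\E(p_\infty s-\hat S_s)^+}{p_\infty s}\le\frac{\sqrt{s\lav(a+\gamma a^2)}}{a\lav s}\le\frac c{\sqrt{as}} .
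\]
From zero, $\hat X$ reaches $1/2$ without a jump with probability at least $e^{-1/2}$. Hence $\P(\hat\tau>s)\le c/\sqrt{as}$ and $\E(\hat\tau\wedge s)\le c\sqrt{s/a}$.

Catastrophes with magnitude above $y$ occur at rate $r=\beta\,\P(C>y)\le cy^{-3}$. If $r>0$, counting them up to time $\hat\tau\wedge r^{-1}$ gives
\[
\P(C_{\max}>y)\le r\,\E(\hat\tau\wedge r^{-1})+\P(\hat\tau>r^{-1})\le c\sqrt{r/a}\le ca^{-1/2}y^{-3/2}.
\]
The final bound is trivial if $r=0$. Splitting the integral over $y$ at $a^{-1/3}$, we get $\E C_{\max}\le ca^{-1/3}$. This proves \eqref{half}.

\emph{Step 2.} Let $L$ be admissible from $(0,0)$, and work in the filtration $(\mathcal G_t)$. Let $T$ be the time of the first event with a non-zero claim. Put $\chi=\inf\{t:X^L_t>1/2\}$ and $\alpha=\P(\chi<T)$. There are three cases.
\begin{itemize}
\item If $\chi<T$, then $X^L_\chi=1/2$, because $X^L$ has no upward jumps. So $L_\chi=p\chi-1/2$. All outstanding claims have size zero. Given $\mathcal G_\chi$, the later dividends are therefore worth at most $V^{\NT}(1/2,0)$.
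\item If $T\le\chi$ and the event is a regular claim, then ruin occurs at $T$. The dividends total $pT-X^L_{T-}$.
\item If $T\le\chi$ and the event is a catastrophe, let $D$ be the delay of its first non-zero claim. If $pD<1/2$, ruin occurs by time $T+D$. So the discounted dividends are at most $pT+pD+(p/q)1_{\{pD\ge1/2\}}$. As $D$ is stochastically smaller than an $\text{Exp}(d)$ variable, the last two terms contribute $o(1)$ in expectation, uniformly in $L$.
\end{itemize}
The compensation formula gives $\ell\,\E(T\wedge\chi)=1-\alpha$ and
\[
\E\bigl(X^L_{T-};\,T\le\chi,\ \text{regular claim at }T\bigr)=a\lb\,\E\int_0^{T\wedge\chi}X^L_t\,dt\ge\frac{a\lb\,\alpha}{8p}.
\]
The inequality holds because $X^L_t\ge(1/2-p(\chi-t))^+$ for $t\le\chi<T$, and $\chi\ge1/(2p)$. Adding the three cases and using $p\ge\ell$, we obtain
\[
J(L)\le\frac p\ell+\alpha\Bigl(V^{\NT}(1/2,0)-\frac32-\frac{a\lb}{8p}\Bigr)+o(1).
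\]
By \eqref{half}, the upper limit of the bracket is at most $ca^{2/3}-\lb/(8\lav)$, which is negative for small $a$. Since $p/\ell\to1/\rho(a)$, the result follows.\eop

\pf{Proof of Theorem \ref{loss}} (a) By Proposition \ref{rare} with $a=1$, the infimum is at most $\phi^\omega(x,z)/\phi^{\NT}(x,z)$ for unit claims, any loading $\theta$ and any $x$. Take $x=y/\theta$ and let $\theta\to0$. By Lemma \ref{dec}(b), the ratio tends to
\[
\frac{1-e^{-2y/(1+\tilde\gamma)}}{1-e^{-2y/(1+\gamma)}} .
\]
Now let $y\to0$.

(b) Take $x=(1+\varepsilon)mz$ and let $z\to\infty$. Without a tipping point, the claims from the initial backlog total $mz+o(z)$ in probability. The premiums minus all other claims have an a.s.\ finite infimum that does not depend on $z$. So $\phi^{\NT}(x,z)\to1$. With the tipping point and for fixed $t$, the law of large numbers gives
\[
X_t/z\to\varepsilon m-(\tilde m-m)e^{-d(t\wedge\omega)}+\tilde me^{-dt}\qquad\text{in probability}.
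\]
Letting $t\to\infty$, we get $\limsup_z\phi^\omega(x,z)\le\P\bigl((\tilde m-m)e^{-d\omega}\le\varepsilon m\bigr)$. This tends to $0$ with $\varepsilon$, and Lemma \ref{smallq} completes the proof.\eop

\subsection{Proofs of Section \ref{S5}}

\pf{Proof of Theorem \ref{liab}} Put $\varepsilon=\tilde\beta-\beta$ and $\pi=(1+\eta)m\,\E C$, so that $\tilde p-p=\varepsilon\pi$. Let $\Delta=\sup(V^{\NT}-V^0)^+$, which is finite by \eqref{triv}.

In the new climate, mark each catastrophe independently with probability $\varepsilon/\tilde\beta$. Conditioning on the sequence of marks shows that using them does not raise $V^0$. The first marked catastrophe occurs at a time $T\sim\text{Exp}(\varepsilon)$. Before $T$, the claims are those of a model without tipping point that is independent of $T$.

Given a strategy $L$ for that model, pay $L_t+\varepsilon\pi t$ up to time $T\wedge\tau^L$. This leaves the controlled surplus unchanged, and the additional payments are worth $\pi\,\E(e^{-qT};T<\tau^L)$. The dynamic programming principle and \eqref{cond} give
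\begin{align*}
V^0(x,z)&\ge\E\Bigl(\int_{0-}^Te^{-qt}dL_t+e^{-qT}1_{\{T<\tau^L\}}\bigl(\pi+V^0(X^L_T,B_T+C)\bigr)\Bigr)\\
&\ge\E\Bigl(\int_{0-}^Te^{-qt}dL_t+e^{-qT}1_{\{T<\tau^L\}}V^{\NT}(X^L_T,B_T)\Bigr)-\frac{\varepsilon\Delta}{\varepsilon+q}\\
&\ge J(L)-\frac{\varepsilon\Delta}{\varepsilon+q}.
\end{align*}
Thus $\Delta\le\varepsilon\Delta/(\varepsilon+q)$, so $\Delta=0$. For general $\omega$, follow $L$ up to time $\omega$ and continue near-optimally. Since $V^0\ge V^{\NT}$, this shows $V^\omega(x,z)\ge J(L)$.

Finally, by \eqref{triv} the left side of \eqref{cond} is at most $p/q$, and $p/q\le\pi$ if $q\,\E C\ge\lav$.\eop

\pf{Proof of Theorem \ref{sharpe}} We recall the Brownian solution, see \cite{AT} and \cite[Sec.~3.1]{CY}. Let $\theta_1>0>-\theta_2$ be the roots of $\frac12\sigma^2\theta^2+\nu\theta=r$. The barrier strategy at $b=2\ln(\theta_2/\theta_1)/(\theta_1+\theta_2)$ is optimal, and
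\[
v(y;\nu,\sigma,r)=\frac{e^{\theta_1y}-e^{-\theta_2y}}{\theta_1e^{\theta_1b}+\theta_2e^{-\theta_2b}},\qquad0\le y\le b,
\]
with slope $1$ above $b$. This function is concave and $C^2$ on $[0,\infty)$, with $v'\ge1$ and $\frac12\sigma^2v''+\nu v'-rv\le0$. In the next two parts, $v$ and $b$ refer to $(\tilde\nu,\tilde\sigma,r)$, and $v=0$ on $(-\infty,0)$.

\emph{Lower bound.} Use the barrier strategy $L_t=(\overline X_t-b/\eta)^+$, stopped at ruin. By Lemma \ref{dec}(b) and Skorokhod's representation, we may assume that $\eta X_{t/\eta^2}$ converges a.s., locally uniformly in $t$. If $t$ precedes the first zero of the limiting controlled process, then for small $\eta$ there is no ruin before $t/\eta^2$, and $\eta L_{t/\eta^2}$ converges to the Brownian dividends. For later $t$ we use that $L$ is non-decreasing. Fatou's lemma in \eqref{J} gives $\liminf\eta V^\omega(y/\eta,z)\ge v(y)$.

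\emph{Upper bound.} Fix $\delta>0$ and let $\Pi$ be the L\'evy measure of $\hat S$. The generator of $\tilde\nu t+\eta M_{t/\eta^2}$ maps $v$ to
\[
\tilde\nu v'(u)+\eta^{-2}\int\bigl(v(u-\eta s)-v(u)+\eta s\,v'(u)\bigr)\,\Pi(ds).
\]
This converges to $\tilde\nu v'(u)+\frac12\tilde\sigma^2v''(u)$, uniformly in $u\ge\delta$. Indeed, $\int s^2\,\Pi(ds)=\tilde\sigma^2$. For $\eta s\le\delta$ we use Taylor's formula, as $v''$ is bounded and uniformly continuous on $[0,\infty)$. For $\eta s>\delta$ the integrand is bounded in absolute value by $c\eta^2s^2/\delta$, as $v$ is Lipschitz.

For an admissible $L$, put $\ell_t=\eta L_{t/\eta^2}$ and $\vartheta=\inf\{t:\eta|R_{t/\eta^2}|>\delta\}$. Before $\vartheta\wedge\eta^2\tau^L$, the process $\xi_t=y+2\delta+\tilde\nu t+\eta M_{t/\eta^2}-\ell_t$ stays at or above $\delta$. Apply Dynkin's formula to $e^{-rt}v(\xi_t)$ up to that time, omitting any dividend paid at it. Since $v\ge0$ and $v'\ge1$ on $[\delta,\infty)$, we get, uniformly in $L$,
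\[
\E\int_{[0,\vartheta)}e^{-rt}d\ell_t\le v(y+2\delta)+o(1).
\]
The variable $\ell_t\le\eta\overline X_{t/\eta^2}$ has $L^2$-norm at most $c(1+t)$. By the Cauchy--Schwarz inequality,
\[
\E\int_{[\vartheta,\infty)}e^{-rt}d\ell_t\le cr\int_0^\infty e^{-rt}(1+t)\,\P(\vartheta\le t)^{1/2}\,dt .
\]
This tends to $0$ because $\E(\overline R_t^2)=o(t)$. Letting $\eta\to0$ and then $\delta\to0$ proves the limit formula.

\emph{The criterion.} Assume \eqref{SR} and put $k=\tilde\nu/\nu\ge1$, so that $\tilde\sigma\le k\sigma$. By concavity, $v(\cdot\,;\tilde\nu,\tilde\sigma,r)$ is also a supersolution for the volatility $k\sigma$. Therefore
\[
v(y;\tilde\nu,\tilde\sigma,r)\ge v(y;k\nu,k\sigma,r)=k\,v(y/k;\nu,\sigma,r)\ge v(y;\nu,\sigma,r),
\]
where the last step uses concavity and $v(0)=0$. Conversely, the explicit formula gives $r\,v(y;\nu,\sigma,r)\to\nu(1-e^{-2\nu y/\sigma^2})$ as $r\to0$. Letting $y\to\infty$ and $y\to0$ shows that both inequalities in \eqref{SR} are necessary.\eop

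\pf{Proof of Theorem \ref{patient}} Let $k=\tilde\beta/\beta$ and let $Z$ be the total claim amount of one catastrophe. Put $G_0(du)=\lb\,\P(U>u)\,du$ and $G_1(du)=\beta\,\P(Z>u)\,du$ on $(0,\infty)$. The mass of $G_0$ is $g=m\lb$. The Pollaczek--Khinchine formula \cite[Ch.~IV]{AA10} states that $\hat\phi=\eta\nu\Phi$, where
\[
\Phi(x)=\sum_{j\ge0}p^{-j-1}(G_0+G_1)^{*j}[0,x].
\]
Define $\tilde\Phi$ in the same way from $\tilde p$ and $G_0+kG_1$. By Lemmas \ref{smallq} and \ref{fast}, the left side of \eqref{pat} equals $(\tilde p/p)^2\,\tilde\Phi(x)/\Phi(x)$.

The function $\Psi(x)=\int_{[0,x]}\Phi(x-u)\,d\tilde\Phi(u)$ is non-negative and non-decreasing. The renewal equations for $\Phi$ and $\tilde\Phi$ give
\[
\tilde\Phi=p\Psi-(G_0+G_1)*\Psi,\qquad\Phi=\tilde p\Psi-(G_0+kG_1)*\Psi .
\]
Since $k(p-g)-(\tilde p-g)=(k-1)\eta g$, it follows that
\[
(\tilde p-g)\tilde\Phi-(p-g)\Phi=(\tilde p-p)(g\Psi-G_0*\Psi)+(k-1)\eta g\,G_1*\Psi\ge0 .
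\]
So $\tilde\Phi/\Phi\ge(p-g)/(\tilde p-g)$, which is \eqref{pat}.

After the replacement in the theorem, $G_1[0,x]\le\beta x/n\to0$. By dominated convergence, $\Phi(x)\to\sum_jp^{-j-1}G_0^{*j}[0,x]$, and this sum tends to $1/(p-g)$ as $x\to\infty$. In the same way, $\tilde\Phi(x)$ tends to $1/(\tilde p-g)$.\eop

\subsection{Proofs of Section \ref{S6}}

\pf{Proof of Proposition \ref{ex}} Here $p=101/700$, and the right side of \eqref{cond} is $12/35>0.34$. We use the excess intensity $u=d\cdot z$ as second variable and put $g(u)=\max\{0.37-0.09u,\,0.1\}$. The generator of the uncontrolled process, killed at ruin and discounted at rate $q$, maps $x+g(u)$ to
\begin{multline*}
p-q(x+g(u))-0.7\,u\,g'(u)+\tfrac13\bigl(\E g(u+Y)-g(u)\bigr)\\
-(\tfrac14+u)\bigl(0.1(1-e^{-10x})+e^{-10x}g(u)\bigr).
\end{multline*}
The last bracket is at least $0.1$. For $u>3$, the expression is therefore at most $p-0.045-0.1u<0$. For $u<3$ we have $\E g(u+Y)-g(u)=-0.18(1-e^{-(3-u)/2})$, so it is at most
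\[
f(u)=p-0.159-0.019u+0.06\,e^{-(3-u)/2}.
\]
The function $f$ is convex, with $f(0)<-0.001$ and $f(3)<-0.011$. Hence $f<0$ on $[0,3]$. The process spends no time at $u=3$, so Dynkin's formula gives $V^{\NT}\le x+g(u)$.

By \eqref{triv} and Jensen's inequality, the left side of \eqref{cond} is at most
\[
g(u)-\frac{p}{47/60+2+u}.
\]
For $u\le1$ this is less than $0.37-0.038$, and for $u\ge1$ it is less than $0.28$. Both numbers are below $0.34$.\eop

\end{document}
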